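# One Coin Is Enough: Residual Reuse Is Exactly Minimax

Claude

*Autonomous unpublished manuscript*

## Abstract

A world model that has seen the outcome of one action can be asked what another action would have produced under the same hidden disturbance. Residual reuse answers by adding the observed prediction error to the prediction for the other action. The main theorem of Balestriero, LeCun and Varaku states that this rule is minimax rate-optimal: for transitions of duration $h$ with remainder constant $C$, its worst-case risk is $4C^2h^4$, and no estimator achieves less than $4C^2h^4/(1+C^2h^2)$. Their proof builds two worlds that rotate the disturbance in opposite directions, shows that all their factual laws agree, and inverts both mechanisms. We give a proof that uses one world and one fair coin. The factual action cancels the effect of the coin, so the observed outcome is a constant and the lower bound is a variance. This proof also removes the factor $1+C^2h^2$. Residual reuse is therefore exactly minimax at every duration, already among smooth autonomous ODEs, and even against estimators that know the dynamics.

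## 1 Introduction

A world model trained by squared loss predicts the mean outcome of an action. Once the action has been executed, the gap between that mean and the actual outcome says something about the disturbance that occurred. Balestriero, LeCun and Varaku [1] use this gap to answer counterfactual questions. Let $\mu(z,a)$ be the mean outcome of action $a$ from state $z$, and let $y$ be the observed outcome. Their rule, *residual reuse*, predicts for an alternative action $a'$

$$
\boxed{\,T_R=y+\mu(z,a')-\mu(z,a).\,}\tag{1}
$$

They prove that, when actions and disturbances enter through separate channels, the worst-case error of (1) is optimal to leading order for short transitions.

A boat on a river shows why no rule can do better. Suppose the water is still along one line parallel to the banks. On the two sides of that line it flows in opposite directions, at a speed proportional to the distance from the line. A coin decides which side flows which way. If the boat crosses the line and stops at the mirror image of its starting point, the second half of the trip undoes the drift of the first half. The endpoint is then the same for heads and tails. Had the boat moved away from the line, the drift would have accumulated in a direction set by the coin. An estimator that sees only the first endpoint must guess the coin. Our proof consists of integrating this example.

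The closest earlier work is [1], which to our knowledge contains the only previous proof of the theorem. We take from it the problem, the short argument for the upper bound, and the device of a coordinate $\dot q=a$ on which the disturbance gain depends affinely. Its lower bound rests on two worlds that factual data cannot distinguish, in the spirit of nonidentification results for bijective causal models [5]. Ning [6] also uses a hidden rotation to prove nonidentification, and studies fitted linear transports of the residual. We use a different, classical obstruction: when a mechanism is not invertible in its noise, a counterfactual can remain random even though the mechanism is known [4, 7]. A deterministic analogue for partially observed physical states appears in [3]. The new step is to make the disturbance cancel exactly along the factual trajectory, while its effect on the alternative trajectory is as large as the model class then permits.

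This paper makes three contributions.

- **First**, we prove the minimax theorem of [1] from a single planar ODE, without comparing factual laws or inverting a mechanism (Section 3.1).
- **Second**, the same proof gives the exact minimax risk, $4C^2h^4$, at every duration (Theorem 1).
- **Third**, two variations recover what the longer argument also supplied: a hard instance that is the same for all durations, the relative rate, and hardness for invertible mechanisms (Section 4). The proof of Theorem 1 uses neither variation.

## 2 The Minimax Question Concerns One Observed Event

We use the setting of [1, Section 3.3 and Appendix E.5].

**Worlds.** Fix $C>0$, $h_0>0$, a dimension $d\ge2$, and a set of sources $\mathcal Z\subseteq\mathbb R^d$ containing $0$. The case treated in [1] is $d=3$. Actions lie in $[-1,1]$. A *world* $M$ consists of transition maps $F_\tau(z,a,\varepsilon)\in\mathbb R^d$ and, at each source, a law for the disturbance $\varepsilon$. This law is shared by all actions and durations.

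The class $\mathcal F_C$ contains the worlds such that, for every source, every action and every duration $0<\tau\le h_0$,

$$
F_\tau(z,a,\varepsilon)=z+\tau\,v(z,a)+\tau\,w(z,\varepsilon)+R_\tau(z,a,\varepsilon),
\qquad
\|R_\tau(z,a,\varepsilon)\|_{L^2}\le C\tau^2 .\tag{2}
$$

All terms are square integrable, and $v,w$ do not depend on $\tau$. The subclass $\mathcal O_C\subset\mathcal F_C$ contains the worlds in which $F_\tau$ is the time-$\tau$ flow of a smooth autonomous ODE $\dot z=v(z,a)+w(z,\varepsilon)$, with $a$ and $\varepsilon$ held fixed.

**Estimators.** Fix the queried duration $h\in(0,h_0]$. Write $Y(a)=F_h(0,a,\varepsilon)$, with the same $\varepsilon$ for all actions. An estimator $\delta$ must predict $Y(1)$ from three inputs:

- the exact law of $F_\tau(z,a,\varepsilon)$ for each $z$, $a$ and $\tau$ separately;
- the observed outcome $Y(-1)$;
- a random seed $W$ independent of $\varepsilon$.

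Residual reuse, $T_R=Y(-1)+\mathbb EY(1)-\mathbb EY(-1)$, is one such estimator. The minimax risk of a class $\mathcal G$ is

$$
\mathcal R_h^*(\mathcal G)=\inf_\delta\,\sup_{M\in\mathcal G}\,\mathbb E_M\|\delta-Y(1)\|^2 .
$$

We write $\mathsf V(X)=\mathbb E\|X-\mathbb EX\|^2$ for the total variance of a random vector.

**The statement to be proved.** The theorem of [1] asserts that, for $\mathcal G\in\{\mathcal F_C,\mathcal O_C\}$ and every $0<h\le h_0$,

$$
\frac{4C^2h^4}{1+C^2h^2}\;\le\;\mathcal R_h^*(\mathcal G)\;\le\;\sup_{M\in\mathcal G}\mathbb E_M\|T_R-Y(1)\|^2\;=\;4C^2h^4 .\tag{3}
$$

## 3 Residual Reuse Is Exactly Minimax

We first state the result and exhibit the world behind it (Section 3.1). We then compare the argument with the original one (Section 3.2).

### 3.1 The Factual Action Can Erase the Disturbance

**Theorem 1 (Exact minimax risk).** *For $\mathcal G\in\{\mathcal F_C,\mathcal O_C\}$ and every $0<h\le h_0$,*

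$$
\mathcal R_h^*(\mathcal G)=\sup_{M\in\mathcal G}\mathbb E_M\|T_R-Y(1)\|^2=4C^2h^4 .
$$

*In particular, (3) holds. The value is unchanged if the estimator is also told the world $M$.*

(Proof in Appendix A.)

The hard world is the river of the introduction. Let $q$ be the position across the river, $x$ the position along it, and $\varepsilon=\pm1$ a fair coin. For a constant $b$, which places the still water at $q=-b$, consider

$$
\dot q=a,\qquad \dot x=2C(q+b)\,\varepsilon .\tag{4}
$$

In the world with $b=h/2$, the two outcomes are

$$
Y(-1)=(-h,\;0),\qquad Y(1)=(h,\;2Ch^2\varepsilon).\tag{5}
$$

The observation is constant and the target has variance $4C^2h^4$, which gives the lower bound.

The number $b$ is a constant of the vector field, and for each $b$ the world (4) satisfies (2) at all durations. Since $h$ is fixed before the supremum over worlds is taken, we may select the member with $b=h/2$. Section 4.1 gives a second hard world that is chosen without reference to $h$.

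Theorem 1 applies equally to the individual treatment effect $Y(1)-Y(-1)$, which differs from the target by an observed quantity.

### 3.2 One World Replaces the Indistinguishable Pair

The proof in [1] hides a sign in the mechanism. Because the estimator knows every factual law, that proof must show that the sign affects none of them, which is the purpose of its rotations. It must then solve for the disturbance in each world to find how far apart the two counterfactuals are.

In (4), the hidden sign is the disturbance itself. Factual laws say nothing about one realized coin toss, so there is nothing to compare. The observation is constant, so there is nothing to solve for. Table 1 lists the steps.

| Step | Proof in [1, Appendix E.5] | Proof of Theorem 1 |
|---|---|---|
| Hard instance | two ODEs in $\mathbb R^3$ | one ODE in $\mathbb R^2$ |
| Disturbance | uniform on a disk | one fair coin |
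| Equality of all factual laws | rotation invariance | not needed |
| Target in terms of the observation | matrix inversion | not needed |
| Bound on the risk | two-point argument | variance of the coin |
| Sharpness of the bound for $T_R$ | separate calculation | implied by the lower bound |
| Lower bound obtained | $4C^2h^4/(1+C^2h^2)$ | $4C^2h^4$ |

Table 1: **The two proofs, step by step.** The upper bound is the same in both.

## 4 The Other Consequences of the Original Proof Also Follow

The pair of worlds in [1] has two features that (3) does not record. It does not depend on $h$, and each of its mechanisms is invertible. We recover the first feature in Section 4.1 and the second in Section 4.2.

### 4.1 One Fixed World Is Hard at Every Duration

A second disturbance can mask the first at all durations at once. Let $\varepsilon=(\varepsilon_1,\varepsilon_2)$ have independent standard Gaussian coordinates, fix $\sigma>0$, and consider

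$$
\dot q=a,\qquad \dot x=\sigma\varepsilon_1+2Cq\,\varepsilon_2 .\tag{6}
$$

The best counterfactual prediction is then a Gaussian regression of one potential outcome on the other, a standard calculation that also underlies the estimator of Bodik [2].

**Proposition 2 (A hard world for all durations and actions).** *The world (6) belongs to $\mathcal O_C$. For all $0<h\le h_0$ and $a,a'\in[-1,1]$, the least mean squared error in predicting $Y(a')$ from $Y(a)$, with the world known, is*

$$
\frac{C^2h^4(a'-a)^2}{1+C^2h^2a^2/\sigma^2}.\tag{7}
$$

(Proof in Appendix B.1.)

For $\sigma=1$ and $(a,a')=(-1,1)$, expression (7) is exactly the left side of (3). For the same actions, its ratio to $4C^2h^4$ tends to one as $\sigma\to\infty$, uniformly in $h\le h_0$.

If the pair $(A,A')$ is random, observed, and independent of the disturbance, averaging (7) with $\sigma=1$ gives the lower bound $C^2h^4\,\mathbb E(A'-A)^2/(1+C^2h^2)$. This is the bound of [1] for interior actions. The relative rate follows from the same world.

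**Corollary 3 (Relative rate).** *Let $0<h\le h_0$, and write $s^2=\mathsf V(w(0,\varepsilon))$.*

*(i) In every world of $\mathcal F_C$ with $s>Ch$,*

$$
\frac{\mathbb E\|T_R-Y(1)\|^2}{\mathsf V(Y(1))}\le\frac{4C^2h^2}{(s-Ch)^2}.
$$

*The same bound holds for any action pair, and at any source with $s$ computed there.*

*(ii) Let $\mathcal G_1$ consist of the worlds of $\mathcal F_C$, or of $\mathcal O_C$, with $s=1$. If $Ch<1$, then*

$$
\frac{4C^2h^2}{(1+C^2h^2)^2}\le\inf_\delta\sup_{M\in\mathcal G_1}\frac{\mathbb E_M\|\delta-Y(1)\|^2}{\mathsf V_M(Y(1))}\le\frac{4C^2h^2}{(1-Ch)^2}.
$$

(Proof in Appendix B.2.)

Part (ii) is the relative minimax bound of [1], with the same constants. Part (i) implies the relative upper bound that [1] states under the separation condition $\|w(z,\varepsilon)-w(z,\varepsilon')\|\ge\kappa\|\varepsilon-\varepsilon'\|$. Indeed, squaring that condition and averaging over independent copies $\varepsilon,\varepsilon'$ gives $s^2\ge\kappa^2\mathsf V(\varepsilon)$.

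### 4.2 Invertible Mechanisms Are Just as Hard

One might expect a smaller minimax risk when no action can erase the disturbance. Let $\mathcal I_C$ contain the worlds of $\mathcal O_C$ in which $\varepsilon\mapsto F_\tau(z,a,\varepsilon)$ is injective for every source, action and duration. In such a world, the mechanism and the observed outcome determine the counterfactual.

**Proposition 4 (Exact risk under invertibility).** *If $d\ge3$, then $\mathcal R_h^*(\mathcal I_C)=4C^2h^4$ for every $0<h\le h_0$.*

(Proof in Appendix B.3.)

A single world cannot prove this statement, because an estimator tailored to that world would make no error. We therefore return to the rotating pair of [1] and apply the shift $q\mapsto q+h/2$ from (4). The shift removes the inversion step from their argument and yields the exact constant.

## 5 Conclusion

The minimax theorem for residual reuse follows from two facts. The effect of changing the action has variance at most $4C^2h^4$ in every admissible world. In one such world it has exactly this variance, and the observed outcome is constant.

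**Optimality holds at every duration.** It is noted in [1] that another estimator beats residual reuse on their pair of worlds, and optimality is claimed there only asymptotically. Theorem 1 shows that this gain cannot extend to the whole class for any $h$.

**Two obstructions have the same cost.** The full risk $4C^2h^4$ arises when the mechanism is known but the outcome hides the disturbance (Theorem 1). It also arises when the mechanism is invertible but unknown (Proposition 4).

**Limitations.** These are worst-case statements about the rule with exact means. They give no guarantee for learning those means, and fitted transports such as those of [6] can do better on particular systems. Our exact value concerns the absolute risk for the query from $-1$ to $1$. For the relative risk and for random action pairs, we recover the bounds of [1] without determining the exact minimax values.

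## A Proof of Theorem 1

In every ODE of this paper, any coordinates of $\mathbb R^d$ that are not displayed have zero velocity.

*Upper bound* (as in [1]). Take any world in $\mathcal F_C$ and put $D=R_h(0,1,\varepsilon)-R_h(0,-1,\varepsilon)$. By (2), $Y(1)-Y(-1)$ equals $D$ plus a constant. Hence $Y(1)-T_R=D-\mathbb ED$, and

$$
\mathbb E\|T_R-Y(1)\|^2=\mathsf V(D)\le\|D\|_{L^2}^2\le(2Ch^2)^2 .\tag{8}
$$

*Lower bound.* From any source $(q_0,x_0)$, the solution of (4) is

$$
q_\tau=q_0+\tau a,\qquad x_\tau=x_0+2C\tau(q_0+b)\,\varepsilon+Ca\tau^2\varepsilon .
$$

The remainder in (2) is $(0,Ca\tau^2\varepsilon)$, which has norm at most $C\tau^2$. So (4) lies in $\mathcal O_C$ for every $b$.

Take $b=h/2$. At source $0$ and duration $h$ we get $x_h=Ch^2(1+a)\varepsilon$, which gives (5). In this world, every input of an estimator other than $W$ is deterministic, even if the inputs include the world itself. Its output is therefore independent of $\varepsilon$. For each real $t$, we have $\mathbb E(t-2Ch^2\varepsilon)^2=t^2+4C^2h^4$. Conditioning on $W$ shows that every estimator has risk at least $4C^2h^4$.

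Since $T_R$ is an estimator, for either class

$$
4C^2h^4\le\mathcal R_h^*(\mathcal G)\le\sup_{M\in\mathcal G}\mathbb E_M\|T_R-Y(1)\|^2\le4C^2h^4 .\qquad\blacksquare
$$

## B Proofs of the Variations

### B.1 Proof of Proposition 2

The solution of (6) is

$$
q_\tau=q_0+\tau a,\qquad x_\tau=x_0+\tau(\sigma\varepsilon_1+2Cq_0\varepsilon_2)+Ca\tau^2\varepsilon_2 .
$$

The remainder has $L^2$ norm $C|a|\tau^2$, so the world lies in $\mathcal O_C$. At source $0$, we have $Y(a)=(ha,X_a)$ with

$$
X_a=h\sigma\varepsilon_1+Ch^2a\,\varepsilon_2,\qquad X_{a'}=X_a+Ch^2(a'-a)\,\varepsilon_2 .
$$

The conditional mean minimizes squared error, so the least risk is $C^2h^4(a'-a)^2\,\mathbb E\operatorname{Var}(\varepsilon_2\mid X_a)$. As $(\varepsilon_2,X_a)$ is jointly Gaussian,

$$
\operatorname{Var}(\varepsilon_2\mid X_a)=1-\frac{\operatorname{Cov}(\varepsilon_2,X_a)^2}{\operatorname{Var}X_a}
=1-\frac{C^2h^4a^2}{h^2\sigma^2+C^2h^4a^2}=\frac1{1+C^2h^2a^2/\sigma^2}.\qquad\blacksquare
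$$

### B.2 Proof of Corollary 3

(i) As in [1], center (2) and apply the triangle inequality in $L^2$. Since $\mathsf V(R_h)\le C^2h^4$, this gives $\sqrt{\mathsf V(Y(1))}\ge hs-Ch^2>0$. Now divide (8) by $(hs-Ch^2)^2$. Neither this step nor (8) uses the particular source or actions.

(ii) The upper bound is (i) with $s=1$. The world (6) with $\sigma=1$ has $s=1$ and $\mathsf V(Y(1))=h^2(1+C^2h^2)$. Dividing (7), at $(a,a')=(-1,1)$, by this variance gives the lower bound. $\blacksquare$

### B.3 Proof of Proposition 4

The upper bound is (8). For the lower bound, take $(q,x)\in\mathbb R\times\mathbb C\cong\mathbb R^3$, and let $\varepsilon$ be uniform on the unit circle. For $\theta=\pm1$ and the constant $b=h/2$, consider

$$
\dot q=a,\qquad \dot x=\bigl(1+2i\theta C(q+b)\bigr)\varepsilon .
$$

The solution is $q_\tau=q_0+\tau a$ and

$$
x_\tau=x_0+\tau\bigl(1+i\theta C(2q_0+2b+a\tau)\bigr)\varepsilon .
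$$

The remainder $i\theta Ca\tau^2\varepsilon$ has modulus at most $C\tau^2$, and the factor multiplying $\varepsilon$ is nonzero. Both worlds therefore lie in $\mathcal I_C$. The modulus of that factor does not depend on $\theta$, so the two worlds have the same factual laws. At source $0$,

$$
Y(-1)=(-h,\;h\varepsilon),\qquad Y(1)=(h,\;h\varepsilon+2i\theta Ch^2\varepsilon).
$$

Draw $\theta$ by a fair coin, independently of $(\varepsilon,W)$. Given $(\varepsilon,W)$, the output of the estimator is fixed, while $Y(1)$ has total variance $4C^2h^4$. The average of the risks in the two worlds is thus at least $4C^2h^4$, and so is the larger of them. $\blacksquare$
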